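# No Spurious Change Points: The Weighted Node-wise Lasso in Arbitrary Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Zhang and Liu (2021) locate a change in a Gaussian graphical model by minimizing a sum of weighted node-wise lasso criteria. Their analysis needs all the lasso fits to be accurate. We ask whether a reported change can be trusted when none of them is. It can. For arbitrary covariance matrices with comparable diagonal entries, the criterion raises no false alarm, and a change reported at penalty level $\lambda$ lies within $O(\lambda^{-2}\log(pT))$ observations of the true one. No sparsity, eigenvalue or signal condition is needed. The cause is the concavity in time of the penalty weights, which were introduced only to normalize the design. Without them the estimator can be inconsistent on graphs of degree one. We also let the coefficients jump at every time, which gives one convex program per node. Its solutions are exactly constant in the interior of every stationary stretch, whatever happens elsewhere. This yields nearly optimal localization of several change points, together with recovery of the graphs.

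**Keywords:** Change point detection, Exchangeability, Fused lasso, Gaussian graphical models, Neighborhood selection

## 1. Introduction

A Gaussian graphical model joins two variables when the corresponding entry of the precision matrix is non-zero. Its graph can be estimated by regressing each variable on the others (Meinshausen and Bühlmann (2006)). When data arrive over time the graph may change, and one also wants to know when. We consider independent observations

$$X^t\sim N(0,\Sigma_t),\qquad t=1,\dots,T,\tag{1}$$

in dimension $p\ge2$, where $p$ may be far larger than $T$.

For a single change, Liu, Zhang and Liu (2021), henceforth LZL, fit the threshold lasso of Lee et al. (2016) at every node and minimize the summed criterion over the candidate location. Their proofs need bounded eigenvalues, a search domain tied to the condition number, and a *total* number $s_1=o(\sqrt{T/\log(pT)})$ of non-zero coefficients. For $p>T$ this excludes every connected graph. Yet the method works on the chain graphs in their simulations, where $s_1$ is comparable to $T$ or larger.

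Their penalty multiplies a jump at time $k$ by an empirical column norm of order $\sqrt{k/T}$. Their Remark 2 presents these weights as a normalization that can be dropped without affecting their rates. We ask two questions. *Does this estimator need to learn anything about the graph in order to date its change? And do the weights matter?*

It needs to learn nothing, and the weights are the reason. Our main findings are as follows.

- For arbitrary covariance matrices, the estimator either reports nothing or reports nearly the right location (Theorem 1).
- It does report a change if one sparse node is affected strongly enough. It also detects a few changed edges in a dense graph, at the minimax order $\sqrt{\log(pT)/T}$ (Theorem 2).
- The unweighted estimator can converge to the end of the search domain in spite of a strong signal (Proposition 5).
- If jumps are allowed at all times, the same penalty produces no jump far from a true change, for any sequence $\Sigma_t$ with comparable variances (Theorem 6).

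The mechanism is simple. A jump occurs only where a partial sum of scores touches a boundary set by the weights. If we forbid jumps on a stationary stretch, the residuals there are exchangeable, however poor the fit. The partial sums then follow a straight line. The boundary is strictly concave, so the line stays away from it.

Earlier analyses of such estimators go through estimation of the model. Kaul et al. (2020) obtain sharp rates and limit laws for row-sparse precision matrices. Li et al. (2023) allow dense matrices under a signal condition that grows polynomially in $p$. Qian et al. (2024) show that in-sample losses can mislead when the fits are inconsistent, and recommend cross-fitting. Cho et al. (2024) dispense with sparsity in regression by replacing the lasso with a covariance scan. Our rates have the same form as theirs. The new point is that the in-sample lasso criterion is itself valid without sparsity.

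For fused estimators, spurious jumps are a known obstacle. Harchaoui and Lévy-Leduc (2010), and Kolar and Xing (2012) for graphs with fixed $p$, exclude them only when the estimated number of changes is correct. Lin et al. (2016) remove them by filtering. Rojas and Wahlberg (2014) prove that they do occur for staircase means, by viewing the dual variables as a random bridge. We borrow that view. In mean models, normalizing weights were proposed by Bleakley and Vert (2011), and Owrang et al. (2017) studied them in the small-noise limit. Those models have no random design and no dense nuisance parameter.

Our proofs also use the primal-dual witness idea (Wainwright (2009)) and an iteration modeled on hole-filling in elliptic regularity theory. Exchangeability within segments underlies the conformal confidence sets of Dandapanthula and Ramdas (2025) as well.

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

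## 2. Methodology

### 2.1 Notations

Put $L=\log(pT)$. We write $|\cdot|_q$ for the $\ell_q$ norm, $e_a$ for a coordinate vector, and $\|r\|_T^2=T^{-1}\sum_t r_t^2$. Time intervals consist of integers. An interval is *homogeneous* if $\Sigma_t$ is constant on it. The weights of LZL are

$$D_{jk}=\Big(\frac1T\sum_{t\le k}(X_j^t)^2\Big)^{1/2}.$$

### 2.2 Change point inference

Fix a node $a$ and a set $\mathcal S\subset\{1,\dots,T-1\}$ of permitted jump times. A parameter is a family $\beta=(\delta_k)_{k=1}^T$ of vectors in $\mathbb R^p$, with $\delta_{ak}=0$ for all $k$ and $\delta_k=0$ for $k\notin\mathcal S\cup\{T\}$. Its coefficients and residuals at time $t$ are

$$\theta_t=\sum_{k\ge t}\delta_k,\qquad r_t=X_a^t-\theta_t^\top X^t .$$

It *jumps* at $k<T$ if $\delta_k\neq0$. Problem $P^a(\mathcal S)$ is to minimize

$$F(\beta)=\|r\|_T^2+\lambda|D\beta|_1,\qquad |D\beta|_1=\sum_{j,k}D_{jk}|\delta_{jk}|.\tag{2}$$

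Let $H^a(\mathcal S)$ be the minimum value. Fix $t_0\in(0,1/2)$, let $\mathcal K=[t_0T,(1-t_0)T]$, and define

$$H(k)=\sum_aH^a(\{k\}),\qquad H_0=\sum_aH^a(\emptyset),\qquad \hat k\in\arg\min_{k\in\mathcal K}H(k).$$

Then $\hat k/T$ is the estimator of LZL. Their classifier involves the unknown $s_1$. We use instead

$$\Phi=\mathbf 1\{H(\hat k)<H_0\},$$

and call $\Phi=1$ an *alarm*. An alarm at a larger $\lambda$ turns out to be more precise, which suggests the following tuning rule.

**Algorithm 1.** Run through $\lambda=1,\frac12,\frac14,\dots$ as long as $\lambda\ge A\sqrt{L/T}$. At the first alarm, return $\hat k$ and the current level $\hat\lambda$. If there is none, report no change.

### 2.3 Several change points and structure recovery

We call $P^a(\{1,\dots,T-1\})$ the *fused problem*. It is convex and involves no search over locations.

**Algorithm 2.**

1. Solve the fused problem for every node and every $\lambda=1,\frac12,\frac14,\dots$ with $\lambda\ge A\sqrt{L\log T/T}$. Let $\lambda_0$ be the smallest level.
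2. Collect all jump times in $[t_0T/2,T-t_0T/2]$, and split them into groups at gaps longer than $t_0T/2$. From each group return a time that occurs at the largest $\lambda$. Call these $\hat k_1<\dots<\hat k_{\hat q}$.
3. Read the level-$\lambda_0$ coefficients at the midpoint of each resulting segment. Join $a$ and $j$ if the coefficient of $j$ at node $a$ exceeds a threshold $\zeta$ in absolute value.

No group is tested or discarded in Step 2.

## 3. Theoretical results

### 3.1 Basic assumptions

- **Assumption 1** (Scale). Each $\Sigma_t$ is positive definite, with diagonal entries in $[\sigma_0^2,1]$ for a constant $\sigma_0>0$.
- **Assumption 2** (Spacing). There are $0=k_0<\dots<k_{q+1}=T$ with $k_i-k_{i-1}\ge t_0T$ such that $\Sigma_t=\Sigma^{(i)}$ on $(k_{i-1},k_i]$.

Under Assumption 2, write $\Omega^{(i)}=(\Sigma^{(i)})^{-1}$. Let $\tilde\theta^{a,i}$ be the true regression vector of node $a$ in segment $i$, with entries $-\omega^{(i)}_{aj}/\omega^{(i)}_{aa}$ for $j\ne a$ and $0$ for $j=a$. Unless stated otherwise, $A$ and $M$ are sufficiently large constants depending only on $\sigma_0$ and $t_0$. We take $T$ large enough for the grids in the algorithms to be non-empty.

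### 3.2 Main results

#### 3.2.1 Change point detection and estimation

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $A\sqrt{L/T}\le\lambda\le1$. With probability at least $1-(pT)^{-2}$:*

*(a) if $q=0$, then $\Phi=0$;*

*(b) if $q=1$, then either $\Phi=0$ or $|\hat k-k_1|\le ML/\lambda^2$.*

The graphs may be complete and the condition numbers arbitrarily large. Structure is needed only to guarantee that an alarm occurs. We give two sufficient conditions.

**Theorem 2** *Suppose Assumptions 1 and 2 hold with $q=1$, and the eigenvalues of $\Sigma^{(1)},\Sigma^{(2)}$ are at least $\kappa>0$. Define $\gamma$ in either of the following ways.*

*(a) For some node $a$, let $\tilde\delta^a=\tilde\theta^{a,1}-\tilde\theta^{a,2}\ne0$, and let $s_a$ count the non-zero entries of $(\tilde\theta^{a,2},\tilde\delta^a)$. Put $\gamma=\kappa|\tilde\delta^a|_2/\sqrt{s_a}$.*

*(b) Suppose $\Delta=\Omega^{(2)}-\Omega^{(1)}$ has zero diagonal and at most $s$ non-zero entries. Put $\gamma=\max_{j,l}|\Delta_{jl}|$. In this case $M$ may also depend on $s$ and $\kappa$.*

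*If $M\sqrt{L/T}\le\lambda\le\gamma/M$, then $\Phi=1$ with probability at least $1-(pT)^{-2}$.*

Case (a) asks for sparsity at one node only. Case (b) asks for no sparsity of either graph.

**Corollary 3** *Under Assumptions 1 and 2, the following hold with probability at least $1-(pT)^{-1}$. If $q=0$, Algorithm 1 reports no change. If $q=1$, any output satisfies $|\hat k-k_1|\le ML/\hat\lambda^2$. In either case of Theorem 2 there is a constant $M'$, with the same dependencies as $M$ there, such that $\gamma\ge M'\sqrt{L/T}$ guarantees an output with*

$$|\hat k-k_1|\le M'L/\gamma^2 .$$

**Remark 4** Under the eigenvalue bounds of LZL, the best node in case (a) has $\gamma^2\gtrsim\delta_*/s_1$, where $\delta_*$ is their signal strength. This follows from $\sum_as_a\le s_1$. So Algorithm 1 attains their rate $s_1\log p/(T\delta_*)$, with $L$ in place of $\log p$ and without their restriction on the search domain. It can do much better. For a well-conditioned chain with one edge changed by a fixed amount, the error is $O(L)$ observations, whereas their bound exceeds $T$ observations once $p\gtrsim T$.

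Little more is possible. Detecting one changed edge requires $\gamma\gtrsim\sqrt{\log p/T}$ (Gangrade et al. (2017, Theorem 2)), which matches Theorem 2 when $\log T\lesssim\log p$. Moving a small change of one correlation by $m$ places alters the law by $O(m\gamma^2)$ in Kullback–Leibler divergence, so an error of order $\gamma^{-2}$ is unavoidable.

#### 3.2.2 The role of the weights

**Proposition 5** *Let $T\to\infty$ through even values, let $p=2T^2+2$, and let $\lambda\to0$ with $\lambda\ge A\sqrt{L/T}$. There are models with one change at $T/2$, unit variances, eigenvalues in $[1/4,2]$, graphs of degree one, and one correlation changing from $-1/2$ to $1/2$, with the following property. If every $D_{jk}$ in (2) is replaced by $1$, then*

$$\mathbb P(\Phi=1)\to1\qquad\text{and}\qquad \hat k/T\to1-t_0\ \text{ in probability}.$$

On the same data with $\lambda=T^{-1/4}$, Theorems 1 and 2 show that the weighted estimator errs by $O(\sqrt T\log T)$ observations. Algorithm 1 errs by $O(\log T)$. The two penalties are therefore not interchangeable outside the very sparse regime of LZL.

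#### 3.2.3 Several change points

The next theorem does not use Assumption 2.

**Theorem 6** *Suppose Assumption 1 holds and $0<\lambda\le1$. With probability at least $1-(pT)^{-2}$, the following holds for every homogeneous interval $(u,v]$ and every node. No solution of the fused problem jumps at a time $k$ with*

$$\min(k-u,\,v-k)>M\Big(\frac T{v-u}\Big)^3\,\frac{L\log T}{\lambda^2}.$$

*Here $M$ depends only on $\sigma_0$.*

Outside $(u,v]$ the covariance may jump or drift in any way. Even with no knowledge of the spacing, a jump at $k$ certifies that $\Sigma_t$ varies on $(k-h,k+h]$ for an $h$ of order $T\{L\log T/(T\lambda^2)\}^{1/4}$, provided this window lies within the sample.

#### 3.2.4 Structure recovery

Under Assumption 2, define

$$\eta_a=\lambda+\sqrt{L/T}\,\min\Big(\frac1\lambda,\ \max_i|\tilde\theta^{a,i}|_1\Big),\qquad 
\gamma_i^a=\inf_{\theta:\,\theta_a=0}\ \max_{l\in\{i,i+1\}}\ \max_{j\ne a}\big|\big(\Sigma^{(l)}(\theta-\tilde\theta^{a,l})\big)_j\big|.$$

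Thus $\gamma_i^a$ measures how far the normal equations on the two sides of $k_i$ are from having a common solution.

**Theorem 7** *Suppose Assumptions 1 and 2 hold and $A\sqrt{L\log T/T}\le\lambda\le1$. Put $R=ML\log T/\lambda^2$. With probability at least $1-(pT)^{-2}$, every solution of the fused problem at every node $a$ satisfies the following.*

*(a) Each jump is within $R$ of one of $k_0,\dots,k_{q+1}$.*

*(b) For $t$ in the middle half of segment $i$, $\max_{j\ne a}|(\Sigma^{(i)}(\hat\theta_t-\tilde\theta^{a,i}))_j|\le M\eta_a$.*

*(c) If $1\le i\le q$ and $\gamma_i^a>M\eta_a$, there is a jump within $R$ of $k_i$.*

At $\lambda=(L/T)^{1/4}$ we have $\eta_a\le2\lambda$ for every graph, so (c) is informative even for complete, ill-conditioned models. With bounded row sums we get more.

**Corollary 8** *Suppose Assumptions 1 and 2 hold and every $\Omega^{(i)}$ has absolute row sums at most $B$. Put $d_i=\max_a|\tilde\theta^{a,i}-\tilde\theta^{a,i+1}|_\infty$. There is $M'=M'(\sigma_0,t_0,B)$ such that, if every $d_i>M'\lambda_0$, then with probability at least $1-(pT)^{-1}$ Algorithm 2 gives*

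$$\hat q=q,\qquad|\hat k_i-k_i|\le M'L\log T/d_i^2\quad(1\le i\le q).$$

*If also $\zeta\ge M'\lambda_0$ and every non-zero $|\tilde\theta^{a,i}_j|$ exceeds $2\zeta$, then all $q+1$ graphs are recovered exactly on the same event.*

## 4. Conclusions

The weighted node-wise lasso dates a change correctly whether or not it estimates the graph. The same weights let a convex program handle several changes, an extension that LZL left open.

Some limits remain. Our constants are not optimized. At the smallest admissible $\lambda$, Theorem 1 gives only a small fixed fraction of $T$ as the error, so the fast rates rely on the scan over $\lambda$. We do not know whether the factor $\log T$ in Theorem 6 is needed. Serial dependence destroys exchangeability and would require a different argument.

# Appendix

## Appendix A. Notations

Positive constants $c,C$ may vary from line to line. They depend only on $\sigma_0$, and on $t_0$ where Assumption 2 is used. They never depend on $A$ or $M$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $(pT)^{-b_0}$, where $b_0$ can be made any fixed number by adjusting the constants. We intersect only polynomially many such events.

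Put $Z_{jk}(r)=2T^{-1}\sum_{t\le k}X_j^tr_t$. All solutions of $P^a(\mathcal S)$ have the same residual, by strict convexity of the loss in $r$. They are characterized by

$$|Z_{jk}(r)|\le\lambda D_{jk},\qquad Z_{jk}(r)\delta_{jk}=\lambda D_{jk}|\delta_{jk}|\qquad(j\ne a,\ k\in\mathcal S\cup\{T\}).\tag{3}$$

For this residual and any $k$, define the *slack*

$$g_k=\min_{j\ne a}\{\lambda D_{jk}-|Z_{jk}(r)|\}.$$

A homogeneous interval $(u,v]$ is a *gap* of $\mathcal S$ if $u,v\in\mathcal S\cup\{0,T\}$ and $\mathcal S\cap(u,v)=\emptyset$. Let $\varphi_n(i)=i\log(en/i)+L$, which increases on $[1,n]$.

We use two standard facts. By Bernstein's inequality, w.o.p., for all $j,l$ and all intervals $I$,

$$\Big|\sum_{t\in I}\{X_j^tX_l^t-(\Sigma_t)_{jl}\}\Big|\le C(\sqrt{|I|L}+L).\tag{4}$$

In particular $\sum_{t\in I}(X_j^t)^2\ge c|I|-CL$. If $T\ge CL$, then also $D_{jk}^2\le2$ and $F(0)\le2$.

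Next, let $x_1,\dots,x_n$ be i.i.d. $N(0,\Sigma)$ with variances at most $1$. Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn}$,

$$\Big(\frac1n\sum_i(b^\top x_i)^2\Big)^{1/2}\ge\frac14|\Sigma^{1/2}b|_2-9\sqrt{\frac{\log p}n}\,|b|_1\qquad\text{for all }b\in\mathbb R^p.\tag{5}$$

## Appendix B. Useful lemmas

**Lemma 9** *Let $\beta^\circ$ solve $P^a(\mathcal S)$, with residual $r^\circ$ and slack $g_k$. Every parameter $\beta$ of the fused problem, with residual $r$, satisfies*

$$F(\beta)-F(\beta^\circ)\ge\|r-r^\circ\|_T^2+\sum_{k\notin\mathcal S\cup\{T\}}g_k|\delta_k|_1 .$$

**Lemma 10** *Suppose $y\in\mathbb R^n$ satisfies $\sum_{t\in I}|y_t|\le Q\varphi_n(|I|)$ for every non-empty set $I$. Then $y=y'+y''$ with $n^{-1}\sum_t\exp\{|y'_t|/(2Q)\}\le4$ and $|y''|_1\le QL$.*

In the next two lemmas, $a$ and $\mathcal S$ are fixed and $0<\lambda\le1$. The interval $(u,v]$ is a gap of $\mathcal S$ of length $n=\nu T\ge KL/\lambda^2$, where $K$ is a large constant depending only on $\sigma_0$. The first lemma shows that the residuals have light tails even when the fit is inconsistent.

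**Lemma 11** *W.o.p., the residual $r$ of $P^a(\mathcal S)$ satisfies*

$$\sum_{t\in I}|X_j^tr_t|\le C\nu^{-1/2}\varphi_n(|I|)$$

*for every $j$ and every non-empty set $I\subset(u,v]$.*

The second is the key estimate.

**Lemma 12** *There is $c_1=c_1(\sigma_0)>0$ such that, w.o.p., for all $u<k<v$,*

$$g_k\ge\frac{c_1\lambda\nu}T\Big\{\min(k-u,v-k)-\frac{KL}{\lambda^2\nu^3}\Big\}.$$

We may and do take $K\ge\max(4,1/c_1)$. The last lemma is the usual basic inequality.

**Lemma 13** *Suppose Assumption 2 holds, $\mathcal S\supset\{k_1,\dots,k_q\}$ and $\lambda\ge C\sqrt{L/T}$. Let $\tilde\beta$ be the true parameter, with residual $\epsilon$. W.o.p., every solution $\hat\beta$ of $P^a(\mathcal S)$ satisfies*

$$\|\hat r-\epsilon\|_T^2\le\tfrac\lambda2|D(\hat\beta-\tilde\beta)|_1+\lambda|D\tilde\beta|_1-\lambda|D\hat\beta|_1 .$$

*In particular, $|D\hat\beta|_1\le3|D\tilde\beta|_1$.*

## Appendix C. Proof of main results

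### C.1 Proof of Theorem 1

Put $R_0=KL/(\lambda^2t_0^3)$, and take $A$ so large that $R_0<t_0T$.

Let $q=0$. Apply Lemma 12 at every node, with $\mathcal S=\emptyset$ and the gap $(0,T]$. It gives $g_k>0$ on $\mathcal K$. By Lemma 9, $H^a(\{k\})\ge H^a(\emptyset)$ for all $a$ and $k\in\mathcal K$. Hence $\Phi=0$.

Let $q=1$. Apply Lemma 12 at every node, with $\mathcal S=\{k_1\}$ and the gaps $(0,k_1]$ and $(k_1,T]$. The slack $g_k^a$ of each node is positive for all $k\in\mathcal K$ with $|k-k_1|>R_0$. For such a $k$, let $\hat\delta^a_k$ be the jump of a solution of $P^a(\{k\})$. Lemma 9 gives

$$H(k)-H(k_1)\ge\sum_ag_k^a|\hat\delta_k^a|_1 .$$

If this $k$ minimizes $H$, every $\hat\delta_k^a$ must vanish, because $k_1\in\mathcal K$. Then $H(k)=H_0$ and $\Phi=0$. ∎

### C.2 Proof of Theorem 2(a)

Since $\kappa|\tilde\theta^{a,i}|_2^2\le1$, we have $\kappa|\tilde\delta^a|_2^2\le4$. The hypothesis then gives $\lambda\le1$ and $s_aL/T\le4\kappa/M^4$.

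Let $\hat\beta$ solve $P^a(\{k_1\})$ and put $w=\hat\beta-\tilde\beta$. The weights $D_{jk_1}$ and $D_{jT}$ lie in $[c,\sqrt2]$. Splitting the penalty over the support of $\tilde\beta$ and its complement in Lemma 13 gives

$$\|\hat r-\epsilon\|_T^2+c\lambda|w|_1\le C\lambda\sqrt{s_a}\,|w|_2 .$$

In particular $|w|_1\le C\sqrt{s_a}|w|_2$. Applying (5) on both segments, we get for large $M$

$$\|\hat r-\epsilon\|_T\ge c\sqrt\kappa|w|_2-C\sqrt{L/T}\,|w|_1\ge\tfrac c2\sqrt\kappa|w|_2 .$$

Thus $|w|_2\le C\lambda\sqrt{s_a}/\kappa<|\tilde\delta^a|_2$. Every solution therefore jumps, and $H^a(\{k_1\})<H^a(\emptyset)$. The weak form of this inequality holds at all other nodes, so $\Phi=1$. ∎

### C.3 Proof of Theorem 2(b)

Constants may now depend on $s$ and $\kappa$. Since $\gamma\le1/\kappa$, we have $\lambda\le1$ and $\eta:=\lambda+\sqrt{L/T}/\lambda\le C/M$. Choose a column $h=\Delta e_a$ containing an entry of modulus $\gamma$. Then $h_a=0$, $|h|_2\ge\gamma$ and $|h|_1\le s\gamma$.

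Let $\theta$ be the solution of $P^a(\emptyset)$ of least Euclidean norm. Put $b=e_a-\theta$ and $r_t=b^\top X^t$. The vector $b$ is a symmetric function of all the observations, and $|b|_1\le C/\lambda$ w.o.p. Write $\Gamma=\Sigma^{(1)}-\Sigma^{(2)}$.

Suppose $\Phi=0$. Then $H^a(\{k_1\})=H^a(\emptyset)$, so $r$ is also the residual of $P^a(\{k_1\})$. The conclusions of Lemmas 11 and 12 therefore apply to $r$ on both segments. With (3), they give

$$|Z_{jk}(r)|\le\sqrt2\lambda+\frac{CL}{\lambda T}\le C\lambda\qquad\text{for all }k\text{ and }j\ne a.\tag{6}$$

We derive contradictory bounds on $\max_{j\ne a}|(\Gamma b)_j|$.

**Step 1: lower bound.** By (4) and (6), $|(\Sigma^{(i)}b)_j|\le C\eta$ for $j\ne a$ and $i=1,2$. By (3), (5) and $|b|_2\ge1$,

$$\frac1T\sum_tX_a^tr_t=\|r\|_T^2+\frac12\sum_j\theta_jZ_{jT}(r)\ge\|r\|_T^2\ge c.$$

Using (4) again, $(\Sigma^{(i)}b)_a\ge c$ for at least one $i$. Let $i'$ be the other index. For either order, $\Gamma=\Sigma^{(i')}\Delta\Sigma^{(i)}$. Hence

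$$h^\top\Gamma b\ge c\,h^\top\Sigma^{(i')}h-C\eta|\Delta\Sigma^{(i')}h|_1\ge(c\kappa-C\eta s^2)\gamma^2 .$$

For large $M$ this gives $\max_{j\ne a}|(\Gamma b)_j|\ge c\gamma$.

**Step 2: upper bound.** Fix $j\ne a$; we take a union bound over $j$ at the end. Let $m=\lfloor t_0T\rfloor$. For $i\le m$, pair $x_i=X^{k_1+1-i}$ with $x_i'=X^{k_1+i}$, and put

$$f_i=x_{ij}x_i-x'_{ij}x'_i,\qquad\ell_i=\tfrac12\big(x_i^\top\Delta x_i-x_i'^\top\Delta x'_i\big).$$

By (6), $|m^{-1}\sum_ib^\top f_i|\le C\lambda$.

Let $\mathcal G$ be generated by the unordered pairs and the unpaired observations. Then $b$ is $\mathcal G$-measurable. Given $\mathcal G$, the orders within pairs are independent, and $\ell_i$ is the log odds of the observed order. Reversing the order changes the signs of $f_i$ and $\ell_i$. Therefore

$$\psi_i:=\mathbb E(f_i\mid\mathcal G)=\tanh(\ell_i/2)f_i .$$

The magnitudes $|b^\top f_i|$ are $\mathcal G$-measurable. Let $E\in\mathcal G$ be the event that they satisfy the hypothesis of Lemma 10 with $n=m$ and $Q=C$. By Lemma 11, w.o.p. $\Phi=0$ implies $E$. On $E$, the magnitudes split into a part with sum of squares at most $Cm$ and a part with $\ell_1$ norm at most $CL$. Hoeffding's inequality, applied conditionally on $\mathcal G$, shows that w.o.p. $E$ implies

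$$\Big|\frac1m\sum_ib^\top(f_i-\psi_i)\Big|\le C\sqrt{L/T}.$$

The $\psi_i$ are i.i.d. with mean $\Gamma e_j$. Since $\mathbb E\ell_i^4\le C\gamma^4$, the Cauchy–Schwarz inequality gives, for each coordinate $l$ and integer $k\ge2$,

$$\mathbb E|\psi_{il}|^k\le\mathbb E(\ell_i^2|f_{il}|^k)\le\gamma^2C^kk!.$$

By Bernstein's inequality, $|m^{-1}\sum_i\psi_i-\Gamma e_j|_\infty\le C(\gamma\sqrt{L/T}+L/T)$ w.o.p. Multiplying by $|b|_1\le C/\lambda$ and combining the three bounds,

$$|(\Gamma b)_j|\le C\lambda+C\gamma\sqrt{L/T}/\lambda\le C\gamma/M .$$

For large $M$ this contradicts Step 1. ∎

### C.4 Proof of Corollary 3

Apply Theorem 1 at each of the at most $1+\frac12\log_2T$ levels. This proves the first two claims. If $\gamma\ge M'\sqrt{L/T}$, the grid contains a level in $[\gamma/(2M),\gamma/M]$ to which Theorem 2 applies. Hence $\hat\lambda\ge\gamma/(2M)$, and the last claim follows. ∎

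### C.5 Proof of Proposition 5

Divide the coordinates into $N+1$ independent pairs with unit variances, where $N=T^2$. The last pair has correlation $-1/2$ up to time $T/2$, and $1/2$ afterwards. Every other pair has correlation $1/2+\lambda-2/\sqrt T$ up to time $T/2$, and $1/2$ afterwards. Throughout this proof the weights are $1$.

**Step 1: reduction to pairs.** Solve the problem at a node using only its partner as regressor. The residual is independent of all other columns, and has $\|r\|_T^2\le2$ w.o.p. For any other column $j$, the score $Z_{jk}(r)$ is then conditionally centered Gaussian with variance at most $8/T$. W.o.p. all these scores have modulus below $\lambda$, so the restricted solutions solve the full problems.

**Step 2: the gain at one node.** Consider a node $y$ with partner $x$ in one of the first $N$ pairs. Put $\tau=k/T$ and

$$U_k=\frac1T\sum_{t\le k}x_t^2,\qquad V_k=\frac1T\sum_{t\le k}x_ty_t,\qquad z_k=V_k-\frac{U_k}{U_T}\Big(V_T-\frac\lambda2\Big).$$

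Let $\bar z_k$ be the value of $z_k$ when the four sums are replaced by their means. Then

$$\bar z_k=\frac\lambda2-\frac{1-\tau}{\sqrt T}\quad(\tau\ge\tfrac12),\qquad 
\bar z_k=\tau\lambda-\frac\tau{\sqrt T}\le\frac\lambda2-\frac{1-\tau}{\sqrt T}\quad(\tau<\tfrac12),$$

and $\bar z_k>0$. Let $\mathcal A$ be the event that (4) holds for this pair. On $\mathcal A$, $|z_k-\bar z_k|\le C\sqrt{L/T}\le\lambda/2$.

Replace $|\delta_T|$ by $\delta_T$ in the objective and minimize over $\delta_T$. Up to a constant, what remains is

$$U_k(1-U_k/U_T)\delta_k^2-2z_k\delta_k+\lambda|\delta_k| .$$

For $k\in\mathcal K$, the minimizer has $\delta_k=O(\lambda)$ and $\delta_T=1/2+o(1)>0$. The same holds when $\delta_k$ is fixed at $0$. So the replacement changes neither minimum, and on $\mathcal A$

$$H^a(\emptyset)-H^a(\{k\})=\frac{(z_k-\lambda/2)_+^2}{U_k(1-U_k/U_T)}\tag{7}$$

for the restricted problems.

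**Step 3: its mean.** Let $Y_k$ be $T\mathbf 1_{\mathcal A}$ times the right side of (7). Since $\bar z_k\le\lambda/2$, we have $Y_k\le CT(z_k-\bar z_k)^2\mathbf 1_{\mathcal A}$. Hence $Y_k\le CL$ and $\mathbb EY_k^2\le C$.

The value of $z_k$ is unchanged if $y_t$ is replaced by $y_t-x_t/2$. After this replacement, $V_T-\lambda/2=O_p(T^{-1/2})$, and the summands of $V_k$ have variances tending to $3/4$. So along any sequence with $k/T\to\tau$,

$$\sqrt T(z_k-\bar z_k)\Rightarrow N\big(0,\tfrac34\tau(1-\tau)\big).$$

By uniform integrability, with $\xi$ standard normal,

$$\limsup\mathbb EY_k\le G(\tau):=\mathbb E\Big(\frac{\sqrt3}2\xi-\sqrt{\frac{1-\tau}\tau}\Big)_+^2,$$

and $\mathbb EY_k\to G(\tau)$ if $\tau>1/2$. The function $G$ is positive and strictly increasing.

**Step 4: summation.** The last pair contributes at most $4$ to $H_0-H(k)$. Hoeffding's inequality over the other $N$ independent pairs gives

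$$\max_{k\in\mathcal K}\Big|\frac T{2N}\{H_0-H(k)\}-\mathbb EY_k\Big|\to0\quad\text{in probability}.$$

At the right end of $\mathcal K$, $\mathbb EY_k\to G(1-t_0)>0$. For small $\varepsilon>0$, its maximum over $k\le(1-t_0-\varepsilon)T$ has limit superior at most $G(1-t_0-\varepsilon)$. Both claims follow. ∎

### C.6 Proof of Theorem 6

Work on the event where (4) holds and Lemma 12 holds for every node and every homogeneous $(u',v']$ of length at least $KL/\lambda^2$, with $\mathcal S=\{1,\dots,T-1\}\setminus(u',v')$.

Fix a homogeneous $(u,v]$ of length $n=\nu T$, a node, and a solution $\hat\beta$ of the fused problem. Put

$$\rho=\Big\lceil\frac{8KL}{\lambda^2\nu^3}\Big\rceil,\qquad N=\lceil3\log T\rceil .$$

It suffices to exclude jumps with $\min(k-u,v-k)>6(N+1)\rho$. We may thus assume $n>12(N+1)\rho$. For $1\le i\le N+1$, let

$$I_i=(u+3i\rho,\ v-3i\rho),\qquad\mu_i=\sum_{k\in I_i}|\hat\delta_k|_1 .$$

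The endpoints of $I_i$ are $\nu_iT\ge n/2$ apart.

**Step 1: the jump mass decays geometrically.** Let $r^{(i)}$ be the residual of the problem that forbids jumps exactly on $I_i$. Put $\varepsilon_i=c_1\lambda\nu_i\rho/T$. Since $KL/(\lambda^2\nu_i^3)\le\rho$, Lemma 12 shows that its slack is at least $-\varepsilon_i$ on $I_i$, and at least $2\varepsilon_i$ on $I_{i+1}$. As $\hat\beta$ minimizes $F$ over a larger set, Lemma 9 gives

$$0\ge\|\hat r-r^{(i)}\|_T^2+2\varepsilon_i\mu_{i+1}-\varepsilon_i(\mu_i-\mu_{i+1}).$$

Therefore, for $i\le N$,

$$\mu_{i+1}\le\mu_i/3,\qquad\|\hat r-r^{(i)}\|_T^2\le\varepsilon_i\mu_i.\tag{8}$$

For $k\in I_1$ we have $k>24KL$, so $D_{jk}\ge T^{-1/2}$ by (4). Also $\lambda|D\hat\beta|_1\le F(0)\le2$ and $T\lambda^2\ge4$. Hence $\mu_1\le2\sqrt T/\lambda\le T$, and $\mu_N\le3T^{-2}$. On the other hand, $\varepsilon_N\ge4c_1KL/T\ge4/T$. Thus $\mu_N<4\varepsilon_N/9$.

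**Step 2: small mass forces exact zeros.** By the Cauchy–Schwarz inequality and (8),

$$|Z_{jk}(\hat r)-Z_{jk}(r^{(N)})|\le2\sqrt2\sqrt{\varepsilon_N\mu_N}<2\varepsilon_N .$$

The slack of $r^{(N)}$ is at least $2\varepsilon_N$ on $I_{N+1}$. So $|Z_{jk}(\hat r)|<\lambda D_{jk}$ there for all $j\ne a$. By (3), $\hat\delta_k=0$ on $I_{N+1}$. ∎

### C.7 Proof of Theorem 7 and Corollary 8

Part (a) follows from Theorem 6, whose event holds w.o.p. Once $M$ is fixed, choose $A$ so that $R\le t_0T/8$. Then $\hat\theta_t$ equals a constant $\hat\theta$ on the middle half $J$ of segment $i$. Put $b=e_a-\hat\theta$.

Condition (3) at the two ends of $J$ gives

$$\Big|\frac1{|J|}\sum_{t\in J}X_j^t\,b^\top X^t\Big|\le C\lambda\qquad(j\ne a).$$

The weights at times $k\ge t_0T/4$ are at least $c$. By Lemma 13 and $q+1\le1/t_0$,

$$|\hat\theta|_1\le C|D\hat\beta|_1\le C\min\big(1/\lambda,\ \max_i|\tilde\theta^{a,i}|_1\big).$$

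Now (4) yields $|(\Sigma^{(i)}b)_j|\le C\eta_a$ for $j\ne a$. For these $j$, $(\Sigma^{(i)}b)_j=(\Sigma^{(i)}(\tilde\theta^{a,i}-\hat\theta))_j$. This proves (b).

If $\gamma_i^a>M\eta_a$, then by (b) the fitted vectors in the middles of segments $i$ and $i+1$ differ. There is a jump between them, and by (a) it is within $R$ of $k_i$. This proves (c).

For the corollary, apply the theorem at all levels of the grid. Since $\omega_{aa}^{(i)}\ge1$, we have $|\tilde\theta^{a,i}|_1\le B$ and $\eta_a\le(1+B)\lambda$. In each segment,

$$(\Sigma_{-a,-a})^{-1}=\Omega_{-a,-a}-\Omega_{-a,a}\Omega_{a,-a}/\omega_{aa}$$

has absolute row sums at most $B+B^2$. So (b) gives

$$|\hat\theta_t-\tilde\theta^{a,i}|_\infty\le M_1\lambda,\qquad M_1=M(1+B)(B+B^2).\tag{9}$$

As in (c), every level with $2M_1\lambda<d_i$ produces a jump near $k_i$. The level $\lambda_0$ qualifies if $M'\ge2M_1$. Since $d_i\le2B\le2M_1$, the largest qualifying level is at least $d_i/(4M_1)$.

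All jumps lie within $t_0T/8$ of some $k_i$, $0\le i\le q+1$. Hence the groups in Algorithm 2 correspond exactly to $k_1,\dots,k_q$. Part (a), at the largest level in each group, bounds $|\hat k_i-k_i|$ as claimed. Each estimated midpoint lies in the middle half of the true segment, so (9) at level $\lambda_0$ gives exact recovery. ∎

## Appendix D. Proof of useful lemmas

### D.1 Proof of Lemma 9

Expanding the square,

$$\|r\|_T^2-\|r^\circ\|_T^2=\|r-r^\circ\|_T^2-\sum_{j,k}Z_{jk}(r^\circ)(\delta_{jk}-\delta^\circ_{jk}).$$

By (3), $\sum_{j,k}Z_{jk}(r^\circ)\delta^\circ_{jk}=\lambda|D\beta^\circ|_1$. Hence

$$F(\beta)-F(\beta^\circ)=\|r-r^\circ\|_T^2+\sum_{j,k}\{\lambda D_{jk}|\delta_{jk}|-Z_{jk}(r^\circ)\delta_{jk}\}.$$

The terms with a given $k$ sum to at least $g_k|\delta_k|_1$, and $g_k\ge0$ on $\mathcal S\cup\{T\}$. ∎

### D.2 Proof of Lemma 10

If $|y|_1\le QL$, take $y'=0$. Otherwise choose $h>0$ with $\sum_t(|y_t|-h)_+=QL$, and let $y'$ be $y$ clipped to $[-h,h]$. Suppose $i_0$ entries are clipped.

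For $i\ge i_0$, the $i$ largest values of $|y'_t|$ sum to at most $Qi\log(en/i)$. So the $i$-th largest is at most $Q\log(en/i)$. The same bound holds for $i<i_0$, since the $i_0$ largest values are equal. Therefore

$$\frac1n\sum_te^{|y'_t|/(2Q)}\le\frac1n\sum_{i=1}^n\sqrt{en/i}\le2\sqrt e<4.\qquad∎$$

### D.3 Proof of Lemma 11

Split $(u,v]$ into two halves $J$ and $J'$. By symmetry and the monotonicity of $\varphi_n$, it suffices to treat $I\subset J$. Let $\Sigma$ be the covariance on $(u,v]$.

Let $F^I$ and $D^I$ be the objective and weights computed after replacing $X^t$ by $0$ for $t\in I$. Let $\beta^I$ be the minimizer of $F^I$ of least Euclidean norm, with jumps restricted to $\mathcal S$. Its coefficients are constant on $(u,v]$. Write $b^I$ for $e_a$ minus that constant. Then $b^I$ is independent of $(X^t)_{t\in I}$.

Recall that $\mathbb P(\chi^2_i>2i+3x)\le e^{-x}$, and that there are at most $(en/i)^i$ sets of size $i$. Taking $x=i\log(en/i)+CL$, we get w.o.p., for all $I\subset J$ and all $j$,

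$$\sum_{t\in I}(X_j^t)^2\le C\varphi_n(|I|),\qquad\sum_{t\in I}(b^{I\top}X^t)^2\le C|\Sigma^{1/2}b^I|_2^2\,\varphi_n(|I|).\tag{10}$$

For $k\ge v$, the observations in $J'$ ensure $(D^I_{jk})^2\ge c\nu$. Since $F^I(\beta^I)\le F^I(0)\le2$,

$$|b^I|_1\le\frac C{\lambda\sqrt\nu},\qquad\sum_{t\in J'}(b^{I\top}X^t)^2\le2T.$$

Apply (5) on $J'$. Because $n\lambda^2\ge KL$,

$$|\Sigma^{1/2}b^I|_2\le C\nu^{-1/2}\Big(1+\sqrt{L/(n\lambda^2)}\Big)\le C\nu^{-1/2}.\tag{11}$$

For $k\le u$ we have $D_{jk}=D_{jk}^I$. For $k\ge v$, (10) gives $1\le D_{jk}/D^I_{jk}\le1+C\varphi_n(|I|)/n$. No other $k$ occurs in the problem. So any solution $\beta$ of $P^a(\mathcal S)$ satisfies

$$F^I(\beta^I)+\frac1T\sum_{t\in I}r_t^2\le F(\beta)\le F(\beta^I)\le F^I(\beta^I)+\frac1T\sum_{t\in I}(b^{I\top}X^t)^2+\frac{C\varphi_n(|I|)}n.$$

With (10) and (11), this gives $\sum_{t\in I}r_t^2\le C\nu^{-1}\varphi_n(|I|)$. The Cauchy–Schwarz inequality and (10) finish the proof. ∎

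### D.4 Proof of Lemma 12

Fix $j\ne a$ and $u<k<v$. Put $m=\min(k-u,v-k)$ and $w=(k-u)/n$.

**Step 1: the score is nearly linear.** Permuting the observations in $(u,v]$ does not change the objective of $P^a(\mathcal S)$. The residual is unique, so it is permuted in the same way. Hence the variables $y_t=X_j^tr_t$, $t\in(u,v]$, are exchangeable.

Condition on their multiset. The bound of Lemma 11 for this $j$ depends only on that multiset. When it holds, Lemma 10 applies with $Q=C\nu^{-1/2}$.

Up to sign, $\sum_{u<t\le k}y_t-w\sum_{u<t\le v}y_t$ is a centered sum of $m$ draws without replacement. The part $y''$ contributes at most $QL$. For $y'$ we use Theorem 4 of Hoeffding (1963): a continuous convex function of a sum drawn without replacement has no larger expectation than with replacement. Bernstein's bound for sub-exponential variables therefore applies. It gives, w.o.p.,

$$T\,|Z_{jk}(r)-(1-w)Z_{ju}(r)-wZ_{jv}(r)|\le C\nu^{-1/2}(\sqrt{mL}+L).\tag{12}$$

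**Step 2: the boundary is strictly concave.** Write $x=D_{ju}$, $z=D_{jk}$, $y=D_{jv}$ and $E=z^2-x^2-w(y^2-x^2)$. Direct calculation gives

$$z-(1-w)x-wy=\frac{(z^2-x^2)(y^2-z^2)}{(x+z)(z+y)(x+y)}+\frac E{x+y}.$$

By (4) and homogeneity, $T|E|\le C(\sqrt{mL}+L)$ and $c\sqrt\nu\le y\le\sqrt2$. Both factors in the numerator are non-negative. The one from the longer side of $k$ is at least $c\nu$, and the other is at least $(cm-CL)/T$. Hence

$$T\{z-(1-w)x-wy\}\ge c\nu m-C\nu^{-1/2}(\sqrt{mL}+L).\tag{13}$$

**Step 3: conclusion.** By (3), $|Z_{ju}(r)|\le\lambda x$ and $|Z_{jv}(r)|\le\lambda y$; the first is trivial if $u=0$. Combining these with (12), (13) and $\lambda\le1$,

$$T\{\lambda D_{jk}-|Z_{jk}(r)|\}\ge c\lambda\nu m-C\nu^{-1/2}(\sqrt{mL}+L)\ge\frac c2\lambda\nu m-\frac{C'L}{\lambda\nu^2}.$$

The last step is the arithmetic–geometric mean inequality. Take $c_1=c/2$ and $K\ge C'/c_1$, and apply a union bound over $j$ and $k$. ∎

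### D.5 Proof of Lemma 13

The errors $\epsilon_t$ are independent centered Gaussians with variance at most $1$. They are independent of column $j$ for each $j\ne a$. Given that column, $Z_{jk}(\epsilon)$ is centered Gaussian with variance at most $4D_{jk}^2/T$. So w.o.p. $|Z_{jk}(\epsilon)|\le\lambda D_{jk}/2$ for all $k$ and $j\ne a$. Expanding $F(\hat\beta)\le F(\tilde\beta)$ gives the first claim, and the triangle inequality gives the second. ∎
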